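# On-line Learning with Imperfect Monitoring and a Compact Set of Opponent Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partial Observation Bayes Envelope (POBE) is attainable in every finite repeated game with imperfect monitoring. We ask how far this extends when the player's actions and the signals are finite, but the opponent has a compact action set on which rewards and signal probabilities are continuous. Against stationary opponents the POBE is always attainable. Against arbitrary opponents, and with $A\ge2$ actions, it is attainable in all games with a given convex set of signal distributions if and only if that set is a polytope. For any other set, the fraction of the POBE that can be guaranteed in all games is $1/A$, which uniformly random play achieves. We also give a condition on a single game, called stability, that suffices for attainability. If the opponent cannot affect which signals are possible, stability is also necessary for the POBE to remain attainable whenever an action with constant reward is added. Stability is equivalent to continuity of the POBE in semialgebraic games, and is strictly weaker in general.

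## 1 Introduction

A player of a finite repeated game who sees her opponent's actions can asymptotically earn as much as if she had known their frequencies in advance [1, 2]. If she sees only signals, the corresponding target is the Partial Observation Bayes Envelope (POBE). This is the reward she could secure against all stationary strategies of the opponent that generate the same signal statistics as his actual play. Rustichini [3] proved that the POBE is attainable in finite games. Mannor and Shimkin [4] gave an explicit strategy for the case where the opponent alone determines the signals. In this sense an arbitrary opponent is no worse than a stationary one. We show that this can fail when the opponent has a continuum of actions, and we identify the reason.

Consider a variant of the treatment game of [4]. Each patient has an unknown marker level $\theta\in[-1,1]$, and a laboratory test is positive with probability $(2+\theta)/4$. The standard treatment cures half of all patients. A new drug cures everyone except resistant patients, whose marker level is $0$. The doctor never learns who was cured, and she receives the test results only after treating.

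| | Responsive, marker $\theta$ | Resistant |
|---|---|---|
| Reward of the standard treatment | $1/2$ | $1/2$ |
| Reward of the new drug | $1$ | $0$ |
| Probability of a positive test | $(2+\theta)/4$ | $1/2$ |

Let $u$ and $v$ be the averages of $\theta$ and $\theta^2$ over the patients so far. With one test per patient the POBE is $\max\{1/2,|u|\}$, and it is attainable. With two independent tests it rises to $\max\{1/2,\,v,\,u^2/v\}$, where $0/0=0$. The doctor can attain this higher envelope against every stationary population. Against arbitrary sequences of patients, however, we will see that the smallest asymptotic regret she can guarantee is exactly $1/4$. She gets the same guarantee by discarding the tests and tossing a coin.

Finite games are well understood. Explicit strategies for general signals were given in [5]. The optimal worst-case rate $t^{-1/3}$ and extensions to approachability appear in [6, 7, 8]. The extensions to larger models that we know of assume a polyhedral structure [6], or a regularity condition on the worst-case reward [9]. Lattimore [10] characterizes the minimax exponent for infinite outcome sets under the usual regret, and for finite outcome sets under the regret relative to the POBE. Finite-horizon bounds do not settle the almost sure question studied here. We exhibit a game whose minimax expected average regret is $1/4$ at every horizon, and whose POBE is nevertheless attainable.

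Our starting point is the last step of the argument in [4]. There the player approaches the epigraph of the POBE, and continuity of this convex function turns approach into attainment. We show that the epigraph can be approached in every compact game. Continuity, on the other hand, is automatic only on polytopes [11].

Theorem 1 identifies the condition that replaces continuity. It compares two scales: the opponent's past keeps his average play at distance at least of order $1/t$ from the relevant boundary, while noisy signals locate it only to within $t^{-1/2}$. The condition, called stability, says that the POBE does not drop between these scales. It is always sufficient. Under noisy signals it is also necessary, if attainability is to survive the addition of any constant-reward action. Theorem 2 shows that it reduces to continuity in semialgebraic games. Theorem 3 gives the dichotomy between polytopes and all other sets of signal distributions.

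## 2 The Model

The player P1 has a finite action set $\mathcal A$ of size $A$. The opponent P2 has a compact metric action set $\mathcal B$, and the signal set $\mathcal S$ is finite. At time $t$ the players simultaneously choose $a_t$ and $b_t$. P1 earns an unobserved reward $r_t\in[0,1]$ with mean $r(a_t,b_t)$, and observes a signal drawn from $P(\cdot|a_t,b_t)$. The functions $r$ and $P$ are known and are continuous in $b$. A strategy of P1 may use her past actions and signals. A strategy of P2 may use the entire past.

Following [6], the *flag* of $b$ is the vector $H(b)=(P(s|a,b))_{a,s}\in\Delta(\mathcal S)^{\mathcal A}$. We extend $H$ and $r$ linearly to mixed actions, and put
$$F=H(\Delta(\mathcal B)),\qquad Q(x)=\{q\in\Delta(\mathcal B):H(q)=x\}.$$
The *flag set* $F$ is compact and convex, with Euclidean diameter at most $D=\sqrt{2A}$. When P2 alone determines the signals, $F$ is a copy of the set $\Pi$ of [4]. The POBE is
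$$r^*(x)=\max_{p\in\Delta(\mathcal A)}\min_{q\in Q(x)}r(p,q)=\min_{q\in Q(x)}\max_{a\in\mathcal A}r(a,q).\tag{1}$$
The pairs $(H(q),r(\cdot,q))$ form the convex hull of a compact subset of a Euclidean space. Hence $r^*:F\to[0,1]$ is convex and lower semicontinuous, and the last minimum in (1) is achieved by a finitely supported $q$.

Let $\hat r_t=\frac1t\sum_{\tau\le t}r_\tau$ and $x_t=\frac1t\sum_{\tau\le t}H(b_\tau)$. We use the notion of attainability of [4].

**Definition 1.** A function $\varphi:F\to\mathbb R$ is *attainable* if P1 has a strategy under which, for every strategy of P2,
$$\liminf_{t\to\infty}\big(\hat r_t-\varphi(x_t)\big)\ge0\quad\text{a.s.}$$

A game is *noisy* if, for each $a$ and $s$, the probability $P(s|a,b)$ is either positive for all $b$ or zero for all $b$. The positive probabilities are then bounded below by some $\mu>0$. For flags $x,x'$ let
$$\mathrm{KL}(x'\|x)=\max_a\sum_s x'_{as}\log(x'_{as}/x_{as}).$$
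Suppose that $x'$ vanishes wherever $x$ does, and that the nonzero coordinates of $x$ are at least $\mu$. Bounding relative entropy by the $\chi^2$ divergence gives
$$\mathrm{KL}(x'\|x)\le\|x-x'\|^2/\mu.\tag{2}$$

An *outside option* $c\in[0,1]$ is an additional action of P1 that always pays $c$ and yields a uniformly distributed signal. Adding it leaves $F$ unchanged up to isometry, preserves noisiness, and changes the POBE to $\max\{r^*,c\}$.

We use the following facts from [12, Sections 10, 18, 23]. The faces of $F$, which include $F$ itself, are closed. Every point lies in the relative interior of the smallest face containing it, and a face strictly contained in another has smaller dimension. A finite convex function on a convex set is continuous and has a subgradient on the relative interior. On a polytope it is upper semicontinuous.

## 3 Stable Envelopes

For a face $\Phi$ of $F$, let $\Phi_\eta$ be the set of $x\in\Phi$ such that the closed ball of radius $\eta$ about $x$, taken in the affine hull of $\Phi$, lies in $\Phi$. For $f:F\to[0,1]$ define
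$$\omega_\Phi(\eta,\delta)=\sup\{f(x)-f(x'):\ x\in\Phi_\eta,\ x'\in F,\ \|x-x'\|\le\delta\},$$
with $\sup\emptyset=0$.

**Definition 2.** The function $f$ is *stable* if $\omega_\Phi(\eta,\sqrt\eta)\to0$ as $\eta\to0$, for every face $\Phi$ of $F$.

No uniformity over faces is required. Continuous functions are stable. Finite maxima and uniform limits of stable functions are stable.

**Theorem 1.**

*(a) If $r^*$ is stable, then the POBE is attainable, both in the game itself and after adding any outside option.*

*(b) If the game is noisy and $r^*$ is not stable, then there are $c\in(0,1)$ and $\epsilon>0$ such that, after adding the outside option $c$, the POBE minus $\epsilon$ is not attainable.*

The outside option cannot be omitted from (b), since a player with a single action always attains the POBE. We prove (a) in Section 3.1 and (b) in Section 3.2. Both parts use the fact that the square root in Definition 2 may be replaced by any other power below one.

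**Lemma 1.** *Let $f:F\to[0,1]$ be convex and let $\kappa,\kappa'\in(0,1)$. If $\omega_\Phi(\eta,\eta^\kappa)\to0$ for every face $\Phi$, then $\omega_\Phi(\eta,\eta^{\kappa'})\to0$ for every face $\Phi$.*

*Proof.* Fix $d\in(0,1]$ and $z\in F_d$. For $x\in F$ and $h\in(0,1]$ write
$$x[h]=(1-h)x+hz\in F_{dh}.\tag{3}$$
If $x'\in F$ and $\|x-x'\|\le dh$, then $z'=z+(1-h)(x-x')/h$ lies in $F$, and $x[h]=(1-h)x'+hz'$. By convexity,
$$f(x[h])\le f(x')+h.\tag{4}$$
Choose $\beta\in(\kappa,1)$ and $m\ge1$ with $\beta^m<\kappa'$, and put $h_i=\eta^{\beta^i}$. For small $\eta$, all $x\in\Phi_\eta$ and $1\le i<m$,
$$\|x-x[h_1]\|\le D\eta^\beta\le\eta^\kappa,\qquad \|x[h_i]-x[h_{i+1}]\|\le Dh_i^\beta\le(dh_i)^\kappa,\qquad \eta^{\kappa'}\le dh_m.$$
Given $x'\in F$ within $\eta^{\kappa'}$ of $x$, move along $x,x[h_1],\dots,x[h_m],x'$ and use (4) for the last step. This gives
$$\omega_\Phi(\eta,\eta^{\kappa'})\le\omega_\Phi(\eta,\eta^\kappa)+\sum_{i=1}^{m-1}\omega_F\big(dh_i,(dh_i)^\kappa\big)+h_m,$$
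and each term tends to $0$. □

### 3.1 Stability is sufficient

Let $W=\{w:\ w\cdot x\le r^*(x)\text{ for all }x\in F\}$. This set is closed and convex and contains $0$. For $w\in W$ and every $q$ we have $\max_p r(p,q)\ge r^*(H(q))\ge w\cdot H(q)$. The minimax theorem therefore gives a mixed action $p(w)$ with
$$r(p(w),b)\ge w\cdot H(b)\qquad\text{for all }b\in\mathcal B.\tag{5}$$
The following strategy runs on-line gradient ascent [13] over growing parts of $W$. Learning over supporting functionals in this way is a known technique; see [8, 10, 14].

**Algorithm 1: A Strategy for Compact Games**

1. Set $t=1$ and $w_1=0$.
2. Let $p_t$ be the mixture of $p(w_t)$ and the uniform distribution, with weight $t^{-1/8}$ on the latter.
3. Play $a_t\sim p_t$ and observe $s_t$.
4. Let $\hat H_t$ have entry $1/p_t(a_t)$ in coordinate $(a_t,s_t)$ and zeros elsewhere.
5. Let $w_{t+1}$ be the projection of $w_t+t^{-3/8}\hat H_t$ onto $\{w\in W:\|w\|\le(t+1)^{1/4}\}$.
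6. Increase $t$ by one and go to 2.

**Proposition 1.** *Under Algorithm 1, for every strategy of P2,*
$$\liminf_{t\to\infty}\Big(\hat r_t-\min\{r^*(x'):x'\in F,\ \|x'-x_t\|\le t^{-1/9}\}\Big)\ge0\quad a.s.$$

The proof is given in the Appendix. In particular, the epigraph of $r^*$ is always approachable. This already handles stationary opponents.

**Corollary 1.** *Algorithm 1 attains the POBE against every stationary strategy of P2.*

*Proof.* Let P2 draw his actions independently from $q$, and let $\Phi$ be the smallest face containing $x=H(q)$. Since $\Phi$ is a face, conditioning $q$ on any set of positive measure gives a flag in $\Phi$. Applying this to preimages of closed balls that miss $\Phi$ shows that $H(b)\in\Phi$ for $q$-almost every $b$. Thus $x_t\to x$ within $\Phi$ almost surely, and so $r^*(x_t)\to r^*(x)$. By lower semicontinuity, the minimum in Proposition 1 has lower limit at least $r^*(x)$. □

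For an arbitrary opponent we use the following deterministic fact.

**Lemma 2.** *For every sequence of actions of P2 there are a face $\Phi$ and a constant $C>0$ such that $x_t\in\Phi_{C/t}$ for all large $t$.*

*Proof.* The smallest face containing $x_t$ is also the smallest face containing $H(b_1),\dots,H(b_t)$. These faces increase with $t$, and each change raises the dimension. Hence they equal a fixed face $\Phi$ from some time $n$ on, and $x_n\in\Phi_d$ for some $d>0$. For $t>n$ we have $x_t=\frac nt x_n+(1-\frac nt)y$ with $y\in\Phi$. Therefore $x_t\in\Phi_{nd/t}$. □

*Proof of Theorem 1(a).* Fix a play on which the conclusion of Proposition 1 holds. Take $\Phi$ and $C$ from Lemma 2 and put $\eta=C/t$. For large $t$ we have $t^{-1/9}\le\eta^{1/10}$, so the minimum in Proposition 1 is at least $r^*(x_t)-\omega_\Phi(\eta,\eta^{1/10})$. The last term tends to $0$ by Lemma 1. The same argument applies after adding an outside option, because $\max\{r^*,c\}$ is stable. □

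### 3.2 Stability is necessary

To defeat an almost sure guarantee, P2 must cause regret infinitely often. Each attempt has to last long enough to outweigh his own past, yet all the attempts together must reveal little to P1. The next lemma arranges both. It is a testing argument in the style of Le Cam, with a summable amount of information as in Kakutani's theorem [15].

**Lemma 3.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and nondecreasing, and suppose that $\psi\circ r^*$ is attainable. Let $\Phi$ be a face and let $\eta_j\in(0,1]$. For $k=1,\dots,m$, let $q_j^k$ be finitely supported mixed actions with flags $y_j^k$, such that as $j\to\infty$*
$$r(\cdot,q^k_j)\to R^k\in\mathbb R^{\mathcal A},\qquad \mathrm{KL}(y_j^k\|y_j^1)/\eta_j\to0.$$
*Let $\beta_1,\dots,\beta_m$ be numbers such that, for each $k$, one of the following holds:*

*(i) $\beta_k\le\min_F r^*$;*

*(ii) $y_j^k\in\Phi_{\eta_j}$ for all $j$, and $\liminf_j r^*(y^k_j)\ge\beta_k$.*

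*Then there is $p\in\Delta(\mathcal A)$ with $p\cdot R^k\ge\psi(\beta_k)$ for every $k$.*

*Proof.* Put $t_0=0$, $T_j=\lceil4^j(t_{j-1}+1)/\eta_j\rceil$ and $t_j=t_{j-1}+T_j$. Since $\mathrm{KL}/\eta_j\to0$, we may select a subsequence of the data one term at a time and relabel it so that
$$T_j\max_k\mathrm{KL}(y_j^k\|y_j^1)\le2^{-j}/m^2\qquad(j\ge1).\tag{6}$$
Stage $j$ consists of the times $t_{j-1}<\tau\le t_j$. Let $\rho^k$ be the strategy of P2 that draws independent actions from $q_j^k$ during stage $j$. Fix a strategy of P1 that attains $\psi\circ r^*$, and let $\mathbf P^k$ be the law of play against $\rho^k$. Let $p^j$ be the empirical distribution of P1's actions in stage $j$.

Under $\mathbf P^k$, the variables $r_\tau-r(a_\tau,q_j^k)$, for $\tau$ in stage $j$, form a bounded martingale difference sequence. Since $t_{j-1}/t_j\to0$,
$$\hat r_{t_j}-p^j\cdot R^k\to0\qquad\mathbf P^k\text{-a.s.}\tag{7}$$

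We claim that
$$\liminf_j r^*(x_{t_j})\ge\beta_k\qquad\mathbf P^k\text{-a.s.}\tag{8}$$
This is immediate in case (i). In case (ii), every action used by $\rho^k$ has its flag in $\Phi$. Let $\ell_j$ be an affine function on the affine hull of $\Phi$, with $\ell_j\le r^*$ on $\Phi$ and equality at $y_j^k$. It is nonnegative at $y_j^k$ and at most $1$ on the ball of radius $\eta_j$ about that point. Its slope is therefore at most $1/\eta_j$, and
$$0\le1-\ell_j\le1+D/\eta_j\le2D/\eta_j\qquad\text{on }\Phi.$$
During stage $j$ the variables $1-\ell_j(H(b_\tau))$ are independent, with mean $1-r^*(y_j^k)\le1$. Their second moments are thus at most $2D/\eta_j$, and their average has variance at most $2D\,4^{-j}$. These variances are summable, so the deviation of the average from its mean tends to $0$ almost surely. The earlier stages contribute at most $2Dt_{j-1}/(\eta_jt_j)\le2D\,4^{-j}$ to $1-\ell_j(x_{t_j})$. Hence
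$$1-r^*(x_{t_j})\le1-\ell_j(x_{t_j})\le1-r^*(y^k_j)+o(1),$$
which proves (8).

By (7), (8) and attainment, the event $E^k=\{\liminf_j p^j\cdot R^k\ge\psi(\beta_k)\}$ has $\mathbf P^k$-probability one. This event depends only on P1's actions. Under $\mathbf P^k$, given P1's history and current action $a$, her signal in stage $j$ has law $(y_j^k)_{a\cdot}$. By the chain rule and (6), the law of her entire history under $\mathbf P^k$ has relative entropy at most $1/m^2$ with respect to its law under $\mathbf P^1$. Pinsker's inequality gives $\mathbf P^1(E^k)\ge1-1/(\sqrt2\,m)$. Hence the events $E^1,\dots,E^m$ have a play in common. Any limit point $p$ of $(p^j)$ on that play has the required property. □

**Proposition 2.** *Consider a noisy game in which a nonempty proper subset of P1's actions pay a constant $c$. Let $f$ be the last expression in (1), with the maximum taken over the remaining actions, so that $r^*=\max\{f,c\}$. Let $c_-<c<c_+$. Suppose that for some face $\Phi$ there are $\eta_j\in(0,1]$, $y_j\in\Phi_{\eta_j}$ and $y_j'\in F$ with*
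$$\|y_j-y_j'\|^2/\eta_j\to0,\qquad f(y_j)\to c_+,\qquad\limsup_j f(y_j')\le c_-.$$
*If $r^*-\epsilon$ is attainable, then*
$$\epsilon\ge\frac{(c_+-c)(c-c_-)}{c_+-c_-}.$$

*Proof.* Let $q_j^1$ and $q_j^2$ be finitely supported minimizers in the definitions of $f(y_j)$ and $f(y'_j)$. Pass to a subsequence along which their reward vectors converge. By (2), Lemma 3 applies with $\psi(y)=y-\epsilon$, $\beta_1=c_+$ and $\beta_2=c$. Let $p_0$ be the weight that the resulting $p$ puts on the given constant-reward actions. Then
$$p_0c+(1-p_0)c_+\ge c_+-\epsilon,\qquad p_0c+(1-p_0)c_-\ge c-\epsilon.$$
Thus $p_0\le\epsilon/(c_+-c)$ and $1-p_0\le\epsilon/(c-c_-)$. Adding these gives the bound. □

*Proof of Theorem 1(b).* By Lemma 1 there is a face $\Phi$ with $\Gamma=\limsup_{\eta\to0}\omega_\Phi(\eta,\eta^{2/3})>0$. Choose $\eta_j\to0$, $y_j\in\Phi_{\eta_j}$ and $y_j'\in F$ with $\|y_j-y'_j\|\le\eta_j^{2/3}$, such that $r^*(y_j)\to c_+$ and $r^*(y_j')\to c_-=c_+-\Gamma$. Add the outside option $c=(c_++c_-)/2$. By Proposition 2, the new POBE minus $\epsilon$ is not attainable for any $\epsilon<\Gamma/4$. □

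The same argument gives a criterion that involves the signals alone.

**Corollary 2.** *Fix $\mathcal B$ and a noisy signalling structure with $A\ge2$. The POBE is attainable for every continuous reward function if and only if $f_U(x)=\min_{q\in Q(x)}\int U\,dq$ is stable for every continuous $U:\mathcal B\to[0,1]$.*

*Proof.* By (1), using finite nets in $\Delta(\mathcal A)$, every POBE is a uniform limit of finite maxima of functions $f_U$. If these are all stable, Theorem 1(a) applies. If some $f_U$ is unstable, choose $y_j$, $y_j'$ and $c$ for it as in the preceding proof. Let one action pay $U$ and all the others pay $c$, and apply Proposition 2. □

Call a game *semialgebraic* if $\mathcal B$ is a semialgebraic set and $r$ and $P$ are semialgebraic functions. Games with polynomial data on a ball or a box are of this kind.

**Theorem 2.** *In a semialgebraic game, $r^*$ is stable if and only if it is continuous. Hence, in a noisy semialgebraic game, the POBE is attainable with every outside option if and only if $r^*$ is continuous.*

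*Proof.* By Carathéodory's theorem and the Tarski–Seidenberg theorem, $F$ and $r^*$ are semialgebraic. Suppose that $r^*$ is not continuous. With the notation (3), put $f_h(x)=r^*(x[h])$. Each $f_h$ is continuous and $f_h\le r^*+h$. By lower semicontinuity, $f_h\to r^*$ pointwise as $h\to0$.

This convergence cannot be uniform. Hence there is $\epsilon>0$ such that, for arbitrarily small $h$, some $x$ has $r^*(x)-f_h(x)\ge2\epsilon$. Consider the semialgebraic set
$$E=\{(h,h'):\ 0<h'<h<1,\ \ f_{h'}(x)-f_h(x)\ge\epsilon\text{ for some }x\in F\}.$$
Its projection on the first coordinate accumulates at $0$, and so contains an interval $(0,h_0)$. On this interval $\sup\{h':(h,h')\in E\}$ is a positive semialgebraic function of $h$. Such a function exceeds $h^N$ near $0$, for some integer $N\ge1$ [16, Section 2.6].

Thus for every small $h$ there are $x$ and $h'\in[h^N,h)$ with $r^*(x[h'])-r^*(x[h])\ge\epsilon$. Put $\eta=dh^N$. Then $x[h']\in F_\eta$, and $\|x[h']-x[h]\|\le Dh\le\eta^{1/(2N)}$ for small $h$. By Lemma 1, $r^*$ is not stable. The converse is immediate, and the second assertion follows from Theorem 1. □

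### 3.3 An Example

We now place the game of the introduction in a family that contains both attainable and unattainable discontinuous envelopes. Let $g:[0,1]\to[0,1]$ be continuous and convex, with $g(0)=0$ and $g(1)=1$. Assume that $g(\theta)/\theta^2$ is positive and nondecreasing on $(0,1]$, and let $G=g^{-1}$.

The rewards are those in the table of Section 1. Assign the point $(u,v)=(\theta,g(|\theta|))$ to a responsive patient with marker $\theta$. Assign $(0,0)$ to a resistant patient, who is an isolated point of $\mathcal B$. Whatever P1 does, the three signals have probabilities
$$\tfrac1{16}\,(4-4u+v,\ \ 8-2v,\ \ 4+4u+v).$$
The game is noisy. For $g(\theta)=\theta^2$ the signal is the number of positive results in two tests.

The flag set is an injective affine image of $K=\{(u,v):|u|\le1,\ g(|u|)\le v\le1\}$. We work in the coordinates $(u,v)$, which distort distances by bounded factors. The POBE is $\max\{1/2,f\}$, where
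$$f(x)=\min\{\lambda\in[0,1]:x\in\lambda K\}$$
is the least fraction of responsive patients consistent with $x$. For $\lambda>0$,
$$(u,v)\in\lambda K\iff 0\le v\le\lambda\ \text{ and }\ |u|\le\lambda G(v/\lambda).\tag{9}$$
Since $g(\theta)/\theta$ is strictly increasing, $f(\lambda\theta,\lambda g(\theta))=\lambda$ for $\theta>0$ and $\lambda\in[0,1]$. In particular, the POBE is discontinuous at the origin for every $g$.

**Proposition 3.** *In this game the POBE is attainable if and only if*
$$G(\sqrt s)/G(s)\to1\qquad\text{as }s\to0.\tag{10}$$
*For $g(\theta)=\theta^2$, the function $r^*-\epsilon$ is attainable if and only if $\epsilon\ge1/4$.*

*Proof.* Let $L=\limsup_{s\to0}G(s^{2/3})/G(s)$. If (10) fails then $L>1$, since otherwise $G(s)\le G(\sqrt s)\le G(s^{4/9})\sim G(s)$. Take $0<c_-<1/2<c_+<1$ with $c_+/c_-<L$. Along a sequence $s\to0$ on which $c_+G(s)\le c_-G(s^{2/3})$, put
$$y=\big(c_+G(s),\,c_+s\big),\qquad y'=\big(c_+G(s),\,c_-s^{2/3}\big).$$
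Then $f(y)=c_+$ and $\|y-y'\|\le s^{2/3}$. By (9), $y'\in c_-K$, so $f(y')\le c_-$.

Since $g(c_+G(s))\le c_+^2s$, the point $y$ lies at least $c_+(1-c_+)s$ above the graph of $g$. As $g$ is Lipschitz near $0$, the distance from $y$ to the boundary of $K$ is at least a constant times $s$. Proposition 2 now shows that the POBE is not attainable.

For $g(\theta)=\theta^2$ we have $L=\infty$. Letting $c_+\to1$ and $c_-\to0$ in Proposition 2 gives $\epsilon\ge1/4$. Conversely, a fair coin between the treatments asymptotically earns at least $1/4+f(x_t)/2\ge r^*(x_t)-1/4$.

Now assume (10). Then $G(s^{1/4})\sim G(s)$. Moreover $g(\theta)\le\theta^2$ gives $G(s)\sim G(\sqrt s)\ge s^{1/4}$, so $\sqrt s=o(G(s))$. We show that $f$ is stable, which suffices by Theorem 1(a).

For $v>0$ the map $\lambda\mapsto\lambda G(v/\lambda)$ is strictly increasing. Hence, if $x\ne0$ and $f(x)<\lambda\le1$, the inequalities in (9) are strict at $x$ and persist nearby. So $f$ is upper semicontinuous, and therefore continuous, on $K\setminus\{0\}$.

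Suppose that $f$ is unstable. Then there are $\epsilon>0$, a face $\Phi$, numbers $\eta_j\to0$, and points $y_j=(u_j,v_j)\in\Phi_{\eta_j}$ and $y_j'=(u_j',v_j')\in K$, with $\|y_j-y_j'\|=O(\sqrt{\eta_j})$ and $f(y_j)-f(y_j')\ge\epsilon$. By continuity away from the origin, $y_j\to0$. The only faces containing $0$ are $\{0\}$ and $K$, and $f(0)=0$, so $\Phi=K$. Therefore $\eta_j=O(v_j)$ and $\|y_j-y'_j\|=O(\sqrt{v_j})$.

Put $\lambda_j=f(y_j')+\epsilon/2$ and $\lambda_j'=\lambda_j+\epsilon/4$, so that $\lambda_j'<f(y_j)\le1$. By (9), for large $j$,
$$|u_j'|\le\lambda_jG(v_j'/\lambda_j)\le\lambda_jG(v_j^{1/4}).$$
Consequently, for large $j$,
$$|u_j|\le(\lambda_j+o(1))\,G(v_j)\le\lambda_j'\,G(v_j/\lambda_j').$$
By (9) again, $f(y_j)\le\lambda_j'$, a contradiction. □

The boundary has to be extremely flat for (10) to hold. For $g(\theta)=\theta^2\exp(1-\theta^{-\alpha})$ the ratio in (10) tends to $2^{1/\alpha}$, so the POBE is unattainable for every $\alpha>0$. For $g(\theta)=\theta^2\exp(e-e^{1/\theta})$ we have $G(s)\sim1/\log\log(1/s)$, and the POBE is attainable. Direct differentiation shows that both functions satisfy our assumptions.

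*Remark 1.* Every game of this family has minimax expected average regret $1/4$ at every horizon $t$. The fair coin gives the upper bound. For the lower bound, let $\pi$ be the expected fraction of the first $t$ patients who get the new drug when all patients are resistant. The regret is then $\pi/2$. If instead all patients are responsive with the same marker $\theta\ne0$, the regret tends to $(1-\pi)/2$ as $\theta\to0$. Thus the finite-horizon values do not distinguish the attainable games from the others.

## 4 The Shape of the Flag Set

We finally ask which flag sets guarantee attainability by themselves. No noise assumption is needed here, and the case where P2 alone determines the signals is included.

**Theorem 3.** *Let $A\ge2$, and let $F\subseteq\Delta(\mathcal S)^{\mathcal A}$ be nonempty, compact and convex.*

*(a) If $F$ is a polytope, then $r^*$ is attainable in every game with flag set $F$.*

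*(b) If $F$ is not a polytope, then for every $\lambda>1/A$ there is a game with flag set $F$ in which $\lambda r^*$ is not attainable.*

*(c) In every game, $r^*/A$ is attained by uniformly random play.*

*Proof.* On a polytope $r^*$ is both upper and lower semicontinuous. It is therefore stable, which gives (a). Part (c) follows from the law of large numbers and the inequality $\frac1A\sum_a r(a,q)\ge r^*(H(q))/A$.

For (b), we place $A$ nearly indistinguishable actions beside each of infinitely many extreme points. Since $F$ is not a polytope, it has distinct extreme points $e_2,e_3,\dots$ that all have the same set $J$ of nonzero coordinates. We may assume that they converge to a point $e$ different from all of them. Let $\Phi$ be the face of flags that vanish outside $J$, and fix $z\in\Phi_d$ with $d\in(0,1]$. Put $e_j(h)=(1-h)e_j+hz$. For $h>0$ this point lies in $\Phi_{dh}$ and is not extreme. Hence the compact set
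$$C_j=\{e\}\cup\{e_i(h):\ i\ne j,\ 0\le h\le1/i\}$$
does not contain $e_j$.

The only probability measure on $F$ with barycenter $e_j$ is the point mass at $e_j$. By weak compactness, measures whose barycenter is close to $e_j$ therefore put little mass on $C_j$. Let $\mu_j$ be the smallest nonzero coordinate of $e_j$. Choose $h_j\in(0,1/j]$ so small that:

- every probability measure on $F$ with barycenter $e_j(h)$, $h\le h_j$, gives $C_j$ mass at most $1/j$;
- $2D^2h_j/\mu_j\le d\,j^{-A}$.

For $k=1,\dots,A$ define
$$y_j^k=e_j\big(h_j\,j^{k-A}\big),\qquad\eta_j=d\,h_j\,j^{1-A}.$$
Then $y_j^k\in\Phi_{\eta_j}$. The coordinates of $y_j^1$ in $J$ are at least $\mu_j/2$, so (2) gives
$$\mathrm{KL}(y_j^k\|y_j^1)\le2D^2h_j^2/\mu_j\le\eta_j/j.\tag{11}$$

Fix $\delta\in(0,1)$ with $\delta<\lambda-1/A$, and write $\mathcal A=\{1,\dots,A\}$. The action set of P2 is the compact set
$$\mathcal B=(F\times\{1\})\ \cup\ \{(y_j^k,k):j\ge2,\ 2\le k\le A\}\ \cup\ \{(e,k):2\le k\le A\}.$$
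The action $(x,k)$ is said to have type $k$. Its flag is $x$, and its reward vector $R^k$ is given by
$$R^k_a=\delta^{a-1}\,1_{\{a\ge k\}}.$$
These data are continuous, and the flag set is $F$.

We claim that
$$r^*(y_j^k)\ge\delta^{k-1}(1-2/j).\tag{12}$$
P1's action $k$ earns $\delta^{k-1}$ against all types up to $k$. It therefore suffices to show that every $q\in Q(y_j^k)$ gives mass at most $2/j$ to the higher types. Those with flags in $C_j$ have mass at most $1/j$. The remaining ones are the actions $(y_j^{k'},k')$ with $k'>k$.

Since $e_j$ lies on the relative boundary of $\Phi$, there is an affine function $n$ with $n\ge0$ on $\Phi$, $n(e_j)=0$ and $n(z)=1$. The measure $q$ is concentrated on flags in $\Phi$, because $y_j^k$ vanishes outside $J$. For $k'>k$ we have $n(y_j^{k'})\ge j\,n(y_j^k)>0$. By Markov's inequality these actions have total mass at most $1/j$. This proves (12).

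Suppose that $\lambda r^*$ is attainable. By (11) and (12), Lemma 3 applies to the pure actions $q_j^k=(y_j^k,k)$, with $\psi(y)=\lambda y$ and $\beta_k=\delta^{k-1}$. It yields $p\in\Delta(\mathcal A)$ with
$$\sum_{a\ge k}p_a\delta^{a-1}\ge\lambda\delta^{k-1}\qquad\text{for all }k.$$
Hence $p_k\ge\lambda-\delta>1/A$ for every $k$, which is impossible. □

*Remark 2.* The proof of (b) uses only $A$ deterministic sequences of actions of P2, chosen independently of P1's strategy. Every strategy fails with positive probability against one of them. By Corollary 1, the full POBE of the same game is attainable against all stationary opponents.

Two questions remain open. The first is to characterize attainability for a single reward function, without varying an outside option. The second is to find the exact condition for games that are not noisy, where a rare signal can reveal changes much smaller than $t^{-1/2}$.

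## A Proof of Proposition 1

Write $H_\tau=H(b_\tau)$. Given the past and $b_\tau$, the vector $\hat H_\tau$ has mean $H_\tau$, and $r_\tau$ has mean $r(p_\tau,b_\tau)$. Also $\|\hat H_\tau\|\le A\tau^{1/8}$ and $\|w_\tau\|\le\tau^{1/4}$. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, almost surely
$$\begin{aligned}
\Big\|\sum_{\tau\le t}(\hat H_\tau-H_\tau)\Big\|&=O(t^{5/8}\log t),\\
\sum_{\tau\le t}w_\tau\cdot(\hat H_\tau-H_\tau)&=O(t^{7/8}\log t),\\
\sum_{\tau\le t}\big(r_\tau-r(p_\tau,b_\tau)\big)&=O(t^{1/2}\log t).
\end{aligned}\tag{13}$$
Fix a play on which these bounds hold.

Let $n=\lceil\sqrt t\,\rceil$, and let $w\in W$ satisfy $\|w\|\le t^{1/8}$. For $\tau\ge n$, the vector $w$ belongs to the set onto which step 5 projects. With $\alpha_\tau=\tau^{-3/8}$ we therefore have
$$\|w_{\tau+1}-w\|^2\le\|w_\tau-w\|^2-2\alpha_\tau(w-w_\tau)\cdot\hat H_\tau+\alpha_\tau^2\|\hat H_\tau\|^2.$$
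Divide by $2\alpha_\tau$ and sum. Since $\alpha_\tau$ decreases and $\|w_\tau-w\|\le2t^{1/4}$ for $\tau\le t$,
$$\sum_{\tau=n}^t(w-w_\tau)\cdot\hat H_\tau\le\frac{2t^{1/2}}{\alpha_t}+\frac{A^2}2\sum_{\tau\le t}\tau^{-1/8}=O(t^{7/8}).\tag{14}$$
By (5), $r(p_\tau,b_\tau)\ge w_\tau\cdot H_\tau-\tau^{-1/8}$. Together with (13) and (14), this gives
$$\sum_{\tau=n}^t r_\tau\ge\sum_{\tau=n}^t w\cdot H_\tau-o(t).$$
For $\tau<n$ we have $r_\tau\ge0$ and $w\cdot H_\tau\le1$. Hence
$$\hat r_t\ge w\cdot x_t-o(1),\qquad\text{uniformly over }w\in W\text{ with }\|w\|\le t^{1/8}.\tag{15}$$

It remains to choose $w$. For $y\in\mathbb R^{\mathcal A\times\mathcal S}$ let
$$\varphi_t(y)=\min_{x'\in F}\big\{r^*(x')+t^{1/9}\|y-x'\|\big\}.$$
This function is convex, nonnegative and $t^{1/9}$-Lipschitz, and $\varphi_t\le r^*$ on $F$. Points $x'$ farther than $t^{-1/9}$ from $x_t$ give values above $1$ in the definition of $\varphi_t(x_t)$. So $\varphi_t(x_t)$ is at least the minimum in the statement of the proposition.

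Let $\xi$ be a subgradient of $\varphi_t$ at $x_t$, let $\mathbf 1$ be the all-ones vector, and put
$$w=\xi+\frac{\varphi_t(x_t)-\xi\cdot x_t}{A}\,\mathbf 1 .$$
Every flag $x$ satisfies $\mathbf 1\cdot x=A$. Therefore, for $x\in F$,
$$w\cdot x=\varphi_t(x_t)+\xi\cdot(x-x_t)\le\varphi_t(x)\le r^*(x).$$
Thus $w\in W$ and $w\cdot x_t=\varphi_t(x_t)$. Finally $\|w\|=O(t^{1/9})$, which is at most $t^{1/8}$ for large $t$. Substituting this $w$ in (15) completes the proof. □
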